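# Return Certificates That Do Not Depend on the Size of the MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy certificate tells the user of a reinforcement learning algorithm, before an episode, what return to expect and how far that return can be from optimal. In tabular MDPs with $S$ states, $A$ actions and horizon $H$, Dann, Li, Wei and Brunskill (2019) make both statements $\epsilon$-accurate in all but $\tilde O(SAH^2/\epsilon^2+S^2AH^3/\epsilon)$ episodes. We show that, with randomized policies, the statement about the return needs no dependence on $S$ or $A$. Our polynomial-time algorithm certifies its return to accuracy $\epsilon$ after $\tilde O(H^2/\epsilon^2)$ episodes, which is within a constant factor of evaluating one fixed policy. It certifies the whole distribution of the episode's reward at the same rate. It also keeps the original guarantee for the deterministic policy it draws, with a lower-order term smaller by a factor of $H$. Lower bounds show that the rate is optimal, that randomization is necessary, and that certificates this accurate force a lower-order term in the learning time.

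## 1 Introduction

A user who may have to overrule a learning system needs to know how well its next decisions will turn out. Dann et al. (2019) formalized this for episodic reinforcement learning (RL). Before episode $k$, the algorithm announces an interval $\mathcal I_k$ containing the return of its policy and a bound $\epsilon_k$ on the policy's optimality gap. Their main theorem states that, for their algorithm ORLC, the number of episodes with $|\mathcal I_k|=\epsilon_k>\epsilon$ is
$$\tilde O\left(\left(\frac{SAH^2}{\epsilon^2}+\frac{S^2AH^3}{\epsilon}\right)\ln\frac1\delta\right)\tag{1}$$
for all $\epsilon$ simultaneously, with probability at least $1-\delta$.

The leading term matches a lower bound, and later work on tabular RL has concentrated on lower-order terms. That lower bound, however, concerns the optimality gap. A user who asks whether the next treatment meets a minimum standard needs only $\mathcal I_k$. An algorithm that never changes its policy can answer this question after about $H^2/\epsilon^2$ episodes in an MDP of any size. We ask whether an algorithm that learns at the minimax rate can do so too.

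It can. Our algorithm mixes each new policy into one that has already been evaluated, and raises its weight as evidence accumulates. Collecting $m$ episodes in this way around time $k$ takes about $\sqrt{mk}$ episodes. Exploration must therefore proceed in batches whose sizes have a small sum of square roots, and most of our analysis is spent on achieving this.

Our contributions are the following.

1. We give an algorithm with $|\mathcal I_k|=O\big(H\sqrt{(\ln\ln k+\ln(1/\delta))/k}\big)$ in every episode. For return certificates, this removes the factor $SA$ and the entire second term from (1).
2. The algorithm certifies the distribution function of the episode's total reward at the same rate. This provides the risk-sensitive certificates that Dann et al. left for future work.
3. The deterministic policy drawn in each episode satisfies (1) with $S^2AH^2/\epsilon$ in place of $S^2AH^3/\epsilon$.
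4. We prove that the new rate is optimal and cannot be attained by deterministic policies. We also prove that attaining it forces $\tilde\Omega(S^2A)$ episodes with a large gap when $S\le H$.

## 2 Setting and Notation

**Tabular MDPs.** Episodes have $H$ steps and start in a fixed state $s_1$. A state-action pair $z=(s,a)$ yields a reward in $[0,1]$ with mean $r(z)$ and a successor drawn from $P(\cdot|z)$. Neither depends on the step. A *policy* is deterministic and may depend on the step.

**Return and optimality gap.** We write $V^\pi_h$ and $V_h^\star$ for value functions, $\rho(\pi)=V_1^\pi(s_1)$ for the return, and $\Delta(\pi)=\rho^\star-\rho(\pi)$ for the optimality gap. The distribution function of the total reward of an episode is $F_\pi$. A *mixture* $\mu$ is a finitely supported distribution over policies. It is played by drawing one policy for the whole episode. The quantities $\rho(\mu)$, $\Delta(\mu)$ and $F_\mu$ are the corresponding averages.

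**Additional notation.** Let
$$g_h(z)=V_h^\star(s)-r(z)-P(z)V^\star_{h+1},\qquad \sigma_h^2(z)=\operatorname{Var}_{P(z)}(V^\star_{h+1}).$$
Then $g_h\ge0$ and $\Delta(\pi)=\mathbb E_\pi\sum_hg_h(z_h)$. Hats denote the same objects in the empirical MDP, whose optimal value and policy are $\hat V$ and $\hat\pi$. Unvisited pairs get an arbitrary empirical model. We use $\wedge$ and $\vee$ for minimum and maximum. The notation $\tilde O$ hides polylogarithmic factors in $S,A,H,1/\epsilon$ and $\ln(1/\delta)$.

## 3 Certificates for Mixtures

**Definition 1.** Before episode $k$, the algorithm outputs a mixture $\mu_k$ and three certificates:

- a *return certificate* $\mathcal I_k$, which is valid if $\rho(\mu_k)\in\mathcal I_k$;
- an *optimality certificate* $\epsilon_k\ge|\mathcal I_k|$, which is valid if $\Delta(\mu_k)\le\epsilon_k$;
- a *distribution certificate* $(\hat F_k,\beta_k)$, which is valid if $\|\hat F_k-F_{\mu_k}\|_\infty\le\beta_k$.

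Since $\rho(\mu)=\int_0^H(1-F_\mu)$, a distribution certificate gives a return certificate of length $2H\beta_k$. Our algorithm outputs this one. The conditional value at risk at level $\tau$ equals $\int_0^H(1-F_\mu/\tau)_+$, so it is certified to within $H\beta_k/\tau$.

### 3.1 Relation to Existing Guarantees

A *mistake IPOC bound* (Dann et al., 2019) says that, with probability $1-\delta$, all return and optimality certificates are valid and, for every $\epsilon$, at most $N(\epsilon)$ episodes have $\epsilon_k>\epsilon$. It implies Uniform-PAC and regret bounds. It controls $|\mathcal I_k|$ only through $\epsilon_k$, whereas we bound the two separately.

Dann et al. work with deterministic policies, so our algorithm reports twice. It first certifies $\mu_k$, which describes the outcome faced by a user who lets the episode run. It then draws $\pi_k\sim\mu_k$ and, still before the episode, certifies $\pi_k$ in the original sense.

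## 4 An Algorithm with Size-Independent Return Certificates

### 4.1 Introducing Policies Gradually

Algorithm 1 is a wrapper around a learner that works in phases $\ell=0,1,\dots$. The learner requests *batches* $(\nu,m)$, meaning $m$ independent episodes of a mixture $\nu$, and returns a policy at the end of each phase. Phase $\ell$ has a known budget $T_\ell$.

> **Algorithm 1: GRLC (Gradual RL with Certificates).**
> Start with $\ell=0$, any default policy $\pi^\circ$ and any distribution function $\hat F^\circ$. For epochs $t=1,2,\dots$:
> 1. Set $T=2^t$, $\lambda=\ln(64t^2/\delta)$ and $\beta=\sqrt{\lambda/T}$.
> 2. If $T\ge T_\ell$, run phase $\ell$, serve each of its batches by RAMP, and let $\pi^+$ be the returned policy. Otherwise let $\pi^+=\pi^\circ$.
> 3. Call RAMP$(\pi^+,T)$. Replace $\pi^\circ$ by $\pi^+$, and $\hat F^\circ$ by the empirical distribution function of these $T$ total rewards. If a phase was run, increase $\ell$ by one.
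>
> **RAMP$(\nu,m)$.** While the number $n$ of samples in this call is below $m$:
> 1. Let $\hat F^\nu$ be the empirical distribution function of the first $2^{\lfloor\log_2n\rfloor}$ samples (arbitrary if $n=0$).
> 2. Set $\operatorname{rad}(n)=1\wedge\sqrt{\lambda\ln(eT/n)/n}$, with $\operatorname{rad}(0)=1$, and $\alpha=1\wedge(\beta/\operatorname{rad}(n))$.
> 3. Output $\mu_k=(1-\alpha)\pi^\circ+\alpha\nu$, $\hat F_k=(1-\alpha)\hat F^\circ+\alpha\hat F^\nu$ and $\beta_k=3\beta$.
> 4. With probability $\alpha$, play $\nu$ and keep the episode as a sample. Otherwise play $\pi^\circ$.

**Proposition 2.** Suppose that, whatever data the learner receives, its batch sizes in phase $\ell$ satisfy
$$\Big(\sum_i\sqrt{m_i}\Big)^2\le \frac{T_\ell}{\ln(eT_\ell)}.\tag{2}$$
Then, with probability at least $1-\delta/2$, all distribution certificates are valid, every epoch $t$ ends by episode $36\cdot2^t$, and for all $k$
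$$\beta_k\le18\sqrt{\frac{\ln\big(64\log_2^2(k+1)/\delta\big)}{k}}.\tag{3}$$

The proof uses only that episodes of a fixed mixture are i.i.d. The conclusion therefore holds even if the states are not Markov.

### 4.2 A Learner with Small Batches

The learner pools all episodes from its batches. Besides the empirical MDP and the visit counts $n(z)$, it keeps *planned counts* $\tilde n(z)$, which start at 1 and are never reset. Define
$$L(x)=\ln\frac{8SAH(x+2)}\delta,\qquad\phi(x)=\frac{L(x)}x,\qquad\phi_z=\phi(\tilde n(z)).$$
The function $\phi$ is decreasing, and we set $\phi(0)=\infty$.

The learner predicts visits with the sub-stochastic kernel
$$\underline P(s'|z)=\Big(\sqrt{\hat P(s'|z)}-2\sqrt{\phi(n(z)\wedge\tilde n(z))}\Big)_+^2 .$$
Let $\underline w^\pi_h(z)$ be the mass with which $\pi$ reaches $z$ at step $h$ under $\underline P$. We write
$$\underline w^\pi(z)=\sum_h\underline w_h^\pi(z),\qquad\langle f\rangle_\pi=\sum_{h,z}\underline w_h^\pi(z)f_h(z).$$

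With $K$ a sufficiently large absolute constant, the parameters are
$$q=\lceil\log_2(2H)\rceil,\qquad R=2^q,\qquad\varepsilon=\varepsilon_\ell=KH2^{-\ell},$$
$$\iota_\ell=\ln\big(2^{\ell+2}SAH\ln(e/\delta)\big),\qquad T_\ell=K\iota_\ell^8\ln(e/\delta)\,SA\,(4^\ell+SH2^\ell).$$

> **Algorithm 2: Phase $\ell$ of the learner.** For rounds $i=1,\dots,R$:
> 1. Compute $\hat\pi,\hat g,\hat\sigma$ and $\underline P$, and hold them fixed for the round.
> 2. Let $j_i$ be the largest power of two dividing $i$. Define
> $$b_h(z)=\begin{cases}Kq^3HSj_i\,\phi_z&\text{if }i<R,\\[2pt] K\big(\sqrt{(1+\hat\sigma^2_h(z))\phi_z}+SH^2\phi_z\big)&\text{if }i=R.\end{cases}$$
> 3. Start an empty list. While $\max_\pi\langle b-\hat g\rangle_\pi>\varepsilon$, *select* a maximizer $\pi$ and append it to the list, followed by $\lceil\langle\hat g\rangle_\pi/\varepsilon\rceil$ copies of $\hat\pi$. After each selection, add $\underline w^\pi$ to $\tilde n$ and recompute $b$.
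> 4. If the list has length $m>0$, request $m$ episodes of the uniform mixture over it and update the empirical MDP.
>
> Return the optimal policy of the final empirical MDP.

Each maximization is one backward induction, so the running time up to episode $k$ is polynomial in $S,A,H$ and $k$.

The remaining certificates use the current $\varepsilon$ and the empirical MDP of the last completed round:
$$\epsilon_k=|\mathcal I_k|\vee12\varepsilon,\qquad\epsilon(\pi)=2(\hat\Delta(\pi)+\varepsilon),\qquad\mathcal I(\pi)=\hat\rho(\pi)\pm\epsilon(\pi)/4 .$$
The last two are reported for the drawn policy $\pi_k$.

**Theorem 3.** For any $\delta\in(0,1)$ and any tabular MDP, with probability at least $1-\delta$, all certificates of GRLC are valid and the following hold for all $\epsilon\in(0,H]$.

1. Bound (3) holds in every episode. In particular, $|\mathcal I_k|\le\epsilon$ in all episodes after the first
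$$O\left(\frac{H^2}{\epsilon^2}\Big(\ln\frac e\delta+\ln\ln\frac{eH}\epsilon\Big)\right).$$
2. We have $\epsilon_k\le\epsilon$ in all episodes after the first
$$N(\epsilon)=\tilde O\left(\Big(\frac{SAH^2}{\epsilon^2}+\frac{S^2AH^2}\epsilon\Big)\ln\frac e\delta\right).$$
3. The drawn deterministic policies satisfy a mistake IPOC bound: at most $N(\epsilon)$ episodes have $\epsilon(\pi_k)>\epsilon$.

| Algorithm | Return certificate longer than $\epsilon$ | Optimality certificate above $\epsilon$ |
|---|---|---|
| ORLC (Dann et al., 2019) | $\frac{SAH^2}{\epsilon^2}+\frac{S^2AH^3}\epsilon$ | $\frac{SAH^2}{\epsilon^2}+\frac{S^2AH^3}\epsilon$ |
| EQO (Lee and Oh, 2025) | – | $\frac{SAH^2}{\epsilon^2}+\frac{S^2AH}\epsilon$ |
| GRLC | $\frac{H^2}{\epsilon^2}$ | $\frac{SAH^2}{\epsilon^2}+\frac{S^2AH^2}\epsilon$ |
| Lower bound | $\frac{H^2}{\epsilon^2}$ | $\frac{SAH^2}{\epsilon^2}$ |

*Table 1. Numbers of episodes, without logarithmic factors. The EQO entry is a PAC and policy identification bound for one $\epsilon$ fixed in advance. The appendix of Dann et al. sharpens their $H^3$ to $(A\wedge H)H^2$.*

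The proofs are in Appendices A and B. They rest on three ideas.

- **Accuracy grows with age.** Each round moves the edge of the explored region forward by one step. A transition just behind the edge has to be predicted only roughly, while one that is $j$ steps behind needs relative accuracy about $1/j$. The schedule $j_i$ asks for $j$ times more data $j$ times less often. All scales then contribute equally to (2).
- **The expensive data are collected at once.** The $SAH^2/\varepsilon^2$ episodes needed to compare policies form the single batch of round $R$. The leading term is therefore not multiplied by the number of rounds.
- **Planned visits take place.** The kernel $\underline P$ lies below $P$ and loses mass at every visit to a poorly known pair. Planned counts thus cannot rely on rare episodes with very many visits, and the real counts keep up with them.

## 5 Lower Bounds

**Theorem 4.** Let $S,H\ge8$, $A\ge4$, $\delta\le10^{-3}$ and $\epsilon\le H/16$. Consider an algorithm that, in every MDP of this size and with probability at least $1-\delta$, has valid certificates and the property assumed below. Here $c>0$ is an absolute constant.

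1. If at most $N$ return certificates are longer than $\epsilon$, then $N\ge\frac{H^2}{64\epsilon^2}\ln\frac1{4\delta}$.
2. Suppose every $\mu_k$ is a single deterministic policy, $\epsilon_k\to0$, and $H\ge2\log_2S$. Then in some MDP, with probability at least $1/2$, at least $cSAH^2/\epsilon^2$ return certificates are longer than $\epsilon$.
3. If $|\mathcal I_k|\le H\sqrt{B/k}$ for all $k$, and at most $N$ episodes have $\Delta(\mu_k)>H/8$, then $N+5\ge cA(S\wedge H)^2/B$.

Part 1 matches the first bound of Theorem 3 up to the iterated logarithm, which is the usual price of validity at all times (Farrell, 1964). Part 2 shows that the sharper certificate must refer to the mixture and cannot be given for the drawn policy. Part 3 shows that the second term of $N(\epsilon)$ cannot simply be deleted, because at $\epsilon=H/8$ the first term is only of order $SA$.

## 6 Related Work

The closest work is Dann et al. (2019), whose framework we use. Concentrating around $V^\star$ and summing variances along trajectories follows Azar et al. (2017), and our time-uniform counting argument is in the spirit of Dann et al. (2017). The lower bound on the optimality gap is due to Dann and Brunskill (2015); see also Domingues et al. (2021). Lower-order terms were reduced by Zhang et al. (2021) and Lee and Oh (2025), and removed for step-dependent dynamics by Zhang et al. (2024). Zhou et al. (2026) obtain the optimal leading regret without horizon dependence. To our knowledge, no earlier result improves the leading term of (1) for return certificates.

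Several ingredients come from elsewhere. Mixing a new policy into the current one is the step of conservative policy iteration (Kakade and Langford, 2002). Building a batch by updating uncertainty before data arrive is due to Desautels et al. (2014). RL with about $H$ batches was studied by Huang et al. (2022), Qiao et al. (2022) and Zhang et al. (2022), who count batches where we need the sum of square roots of their sizes. The merging of blocks in Lemma 8 follows the binary counter of Bentley and Saxe (1980).

Chandak et al. (2021) give confidence bands for the reward distribution of a fixed target policy. Waudby-Smith et al. (2024) give confidence sequences for policy values from adaptively collected data. Our target is the next policy of the learner, which is chosen from the same data. Part 2 of Theorem 3 is a last-iterate guarantee in the sense of Liu et al. (2024).

## 7 Conclusion and Future Work

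An algorithm can learn at the minimax rate and still predict the outcome of its next episode as accurately, up to a constant, as if it never changed its policy. Our lower-order term is not known to be tight. It exceeds that of Lee and Oh's PAC bound by a factor of $H$, and Theorem 4 confirms only its dependence on $S$ and $A$, for $S\le H$ and $\epsilon$ of order $H$. Closing this gap is open. It would also be useful to find learners with function approximation that satisfy (2), since Proposition 2 applies to them unchanged.

---

# Appendices

## A Proof of Proposition 2

Fix an epoch. The function $x/\ln(ex)$ increases for $x\ge1$, so (2) gives $\sum_i\sqrt{m_i\ln(eT)}\le\sqrt T$. In particular, all calls to RAMP in the epoch together request at most $2T$ samples.

**Validity.** Given the history at the start of a call, its samples are i.i.d. episodes of $\nu$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $n'$ i.i.d. samples has uniform error above $x$ with probability at most $2e^{-2n'x^2}$.

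Let $n'$ be a power of two, and let $n\in[n',2n')$ satisfy $n\le T$ and $\operatorname{rad}(n)<1$. Then
$$2n'\operatorname{rad}(n)^2\ge\lambda\ln(eT/n)\ge\lambda+\ln\frac T{2n'}.$$
All these $n$ use the same estimate. Its error therefore exceeds $\operatorname{rad}(n)$ for one of them with probability at most $4e^{-\lambda}n'/T$. Summing over $n'\le m$ gives $8e^{-\lambda}m/T$ for one call. Summing these conditional probabilities over the calls gives at most $16e^{-\lambda}$.

Suppose none of these events occurs in any epoch. For $t\ge2$, the error of $\hat F^\circ$ is at most the previous epoch's $\beta$, which is at most $\sqrt2$ times the current one. Hence
$$\|\hat F_k-F_{\mu_k}\|_\infty\le\sqrt2\beta+\alpha\operatorname{rad}(n)\le3\beta.$$
For $t=1$ we have $\beta\ge1$, and validity is trivial.

**Duration.** If $\beta\ge1$, then $\alpha=1$ and the epoch lasts at most $2T$ episodes. Otherwise, each sample takes a geometric time $G$ with parameter $\alpha=\beta/\operatorname{rad}(n)\ge\beta$. Its mean is at most $\sqrt T$ for $n=0$, and at most $\sqrt{T\ln(eT/n)/n}$ for $n\ge1$.

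For a batch of size $m$, these means sum to at most $3\sqrt{Tm\ln(eT)}$. The learner's batches thus contribute at most $3T$. The last call contributes at most
$$\sqrt T+T\int_0^1\sqrt{\ln(e/y)/y}\,dy\le\sqrt T+\sqrt{12}\,T\le5T,$$
by Cauchy–Schwarz.

For $u=\beta/2$ we have $\mathbb Ee^{uG}\le(1-u/\alpha)^{-1}\le e^{2u/\alpha}$. So $\exp\sum(uG-2u/\alpha)$ is a supermartingale. With probability at least $1-e^{-\lambda}$, the epoch lasts at most $16T+2\lambda/\beta\le18T$ episodes.

**Conclusion.** The total failure probability is at most $\sum_t17\delta/(64t^2)\le\delta/2$. Every epoch lasts at least $T$ episodes, so an episode $k$ of epoch $t$ satisfies $2^t-1\le k\le36\cdot2^t$. This gives (3). ∎

## B Theoretical Analysis of Algorithm 2

Throughout, $C$ denotes absolute constants that do not depend on $K$. A *snapshot* is the state of the learner between two rounds. The *score* of a selected policy $\pi$ is $\kappa=\sum_z\underline w^\pi(z)\phi_z$, evaluated just before $\tilde n$ is updated.

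We use two elementary facts. First, for any policy and from any state and step,
$$\mathbb E\sum_h\sigma_h^2(z_h)\le\mathbb E\sum_h\big[V_h^\star(s_h)^2-(P(z_h)V^\star_{h+1})^2\big]\le2H\,\mathbb E\sum_h\big[V_h^\star(s_h)-P(z_h)V_{h+1}^\star\big]\le2H^2.\tag{4}$$
The same holds in the empirical MDP.

Second, $(\sqrt p-x)_+\le\sqrt p\,(1-x)_+$ for $p\le1$ and $x\ge0$. The row $\underline P(\cdot|z)$ therefore has mass at most $(1-\sqrt{\phi_z})_+$. Under $\underline P$ or any smaller kernel, the expected number of visits to $z$, counted from any given visit, is then at most $\psi(\tilde n(z))$, where
$$\psi(x)=1\vee\phi(x)^{-1/2}\le x\quad\text{for }x\ge1.\tag{5}$$

### B.1 The Good Event

Define the Bellman error and the width
$$\operatorname{err}_h(z)=\hat r(z)-r(z)+(\hat P-P)(z)V^\star_{h+1},\qquad\omega_h(z)=\sqrt{(1+\sigma_h^2(z))\phi_z}+SH^2\phi_z .$$

**Lemma 5.** With probability at least $1-\delta/2$, both of the following hold.

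(a) At every snapshot and for all $z,s',h$,
$$\underline P\le P\wedge\hat P,\qquad\sqrt{(P\vee\hat P)(s'|z)}\le\sqrt{\underline P(s'|z)}+C\sqrt{\phi_z},\qquad|\operatorname{err}_h(z)|\le C\omega_h(z).\tag{6}$$

(b) For every integer $u\ge0$, let $N_u$ be the total number of selections with score at least $2^{-u}$. The corresponding list entries are drawn at most $2N_u+\ln(2^{u+4}/\delta)$ times in total.

*Proof.* **Estimates.** The successive outcomes at a pair are i.i.d. Apply the Chernoff bound, with $\operatorname{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$, and the Hoeffding and Bernstein inequalities, each with exponent $4L(n)$. A union bound shows that, with probability at least $1-\delta/8$, for all $z,s',h$ and all counts $n\ge1$,
$$\Big|\sqrt{\hat P(s'|z)}-\sqrt{P(s'|z)}\Big|\le2\sqrt{\phi(n)},\qquad|\operatorname{err}_h(z)|\le C\Big(\sqrt{(1+\sigma_h^2(z))\phi(n)}+H\phi(n)\Big).\tag{7}$$
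In particular $\underline P\le P$. The bound $\underline P\le\hat P$ always holds.

**Counts.** For the analysis only, let each sampled episode survive each of its transitions with probability $1\wedge(\underline P/P)$, using the kernel of its round. The surviving part follows the kernel $\underline P\wedge P$. Let $X$ be its number of visits to $z$.

Fix an integer $x\ge1$, and consider the rounds that start with $\tilde n(z)\le x$. Conditionally on the past, (5) gives $\mathbb EX^2\le2\psi(x)\mathbb EX$. For $v=1/(2\psi(x))$ it follows that
$$\mathbb Ee^{-vX}\le1-v\mathbb EX+\tfrac12v^2\mathbb EX^2\le e^{-v\mathbb EX/2}.$$
By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-2L(x)}$ we have at all times
$$\sum X\ge\tfrac12\sum\mathbb EX-4\psi(x)L(x).$$
The union over $z$ and $x$ costs at most $\delta/8$.

Now take a snapshot and let $x=\lceil\tilde n(z)\rceil$. Each list entry is drawn once in expectation, so under (7) we have $\sum\mathbb EX\ge\tilde n(z)-1$. If $\phi_z\le10^{-4}$, then
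$$n(z)\ge\tfrac12(\tilde n(z)-1)-8\tilde n(z)\sqrt{\phi_z}\ge\tilde n(z)/4 .$$
In that case $\phi(n(z)\wedge\tilde n(z))\le4\phi_z$, and (6) follows from (7). If $\phi_z>10^{-4}$, the last two bounds in (6) are trivial, because probabilities are at most 1 and $|\operatorname{err}_h|\le H$.

**Draws.** Let $Y$ indicate that a sample draws one of the $N_u$ entries, and let $p$ be its conditional mean. Then $\sum p\le N_u$, and $\exp\sum(Y-2p)$ is a supermartingale. So (b) fails with probability at most $\sum_u\delta2^{-u-4}=\delta/8$. ∎

Sections B.2 and B.3 assume the event of Lemma 5.

### B.2 Accuracy of the Empirical MDP

Put $\gamma=1/(100H)$. Squaring the middle bound of (6) gives, entrywise,
$$\underline P\le P\wedge\hat P\le P\vee\hat P\le(1+\gamma)\underline P+CH\phi_z.\tag{8}$$
We measure the uncertainty about a policy at a snapshot by
$$\Omega(\pi)=\mathbb E_\pi\Big[H\wedge\sum_h\omega_h(z_h)\Big].$$
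Planned counts only grow, so $\Omega(\pi)$ never increases.

**Lemma 6.** Let $f\ge0$, $0\le Y_h\le H$ and $Y_{H+1}=0$. Suppose that for all $s,h$ and $z=(s,\pi(s,h))$,
$$Y_h(s)\le f_h(z)+\omega_h(z)+(1+2\gamma)\underline P(z)Y_{h+1}.$$
Then $Y_1(s_1)\le2\langle f\rangle_\pi+3\Omega(\pi)$.

*Proof.* Let $\tau$ be the first step with $\sum_{h\le\tau}\omega_h(z_h)\ge H$, or $\tau=H+1$ if there is none. Unroll the recursion up to $\tau$, and use $Y_\tau\le H$ there. The factors $1+2\gamma$ multiply to at most $1.03$. The terms not involving $f$ are
$$\sum_{h<\tau}\omega_h(z_h)+H\mathbf 1\{\tau\le H\}\le2\Big(H\wedge\sum_h\omega_h(z_h)\Big).$$
Their weights under $\underline P$ are at most their weights under $P$. ∎

**Lemma 7.** At every snapshot and for every policy $\pi$, with $\xi_h=(\sigma_h^2-4\hat\sigma_h^2)_+$:

1. $|\hat\rho(\pi)-\rho(\pi)|\le\Delta(\pi)/50+C\Omega(\pi)$;
2. $\langle\hat g\rangle_\pi\le\hat\Delta(\pi)\le2\langle\hat g\rangle_\pi+C\Omega(\pi)$;
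3. $\langle\xi\rangle_\pi\le CH\big(\Delta(\pi)+\hat\Delta(\pi)+\Omega(\pi)\big)$.

*Proof.* We omit the argument $z=(s,\pi(s,h))$. In each part, Lemma 6 is applied after rescaling.

**Part 1.** Let $D_h=|\hat V_h^\pi-V_h^\pi|$ and $G_h=V_h^\star-V_h^\pi$. We have
$$\hat V_h^\pi-V_h^\pi=\operatorname{err}_h+(\hat P-P)(\hat V^\pi_{h+1}-V^\star_{h+1})+P(\hat V^\pi_{h+1}-V^\pi_{h+1}).$$
By (6) and (8),
$$D_h\le\gamma\underline PG_{h+1}+C\omega_h+(1+2\gamma)\underline PD_{h+1}.$$
Moreover $\mathbb E_\pi G_h(s_h)\le\Delta(\pi)$ for each $h$, so $\langle\gamma\underline PG\rangle_\pi\le\Delta(\pi)/100$.

**Part 2.** The first inequality follows from $\underline P\le\hat P$. For the second, $Y_h=\hat V_h-\hat V_h^\pi$ satisfies
$$Y_h=\hat g_h+\hat PY_{h+1}\le\hat g_h+C\omega_h+(1+\gamma)\underline PY_{h+1}.$$

**Part 3.** Let $X_h=\hat V_h-V_h^\star\in[-H,H]$. By (8),
$$\sigma_h^2\le P(V_{h+1}^\star-\hat PV_{h+1}^\star)^2\le2\operatorname{Var}_{\hat P}(V^\star_{h+1})+CH\omega_h.$$
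Hence $\xi_h\le4\operatorname{Var}_{\hat P}(X_{h+1})+CH\omega_h$. We also have $X_h-\hat PX_{h+1}=\hat g_h-g_h+\operatorname{err}_h$. Therefore
$$\begin{aligned}4X_h^2+\xi_h&\le4\big(X_h^2-(\hat PX_{h+1})^2\big)+4\hat PX_{h+1}^2+CH\omega_h\\&\le8H(\hat g_h+g_h)+CH\omega_h+4(1+\gamma)\underline PX_{h+1}^2 .\end{aligned}$$
Define $Z_h=\xi_h+\underline PZ_{h+1}$ with $Z_{H+1}=0$. Then $Z_1(s_1)=\langle\xi\rangle_\pi$, and $Z_h\le2H^2$ by (4). Apply Lemma 6 to $(4X_h^2+Z_h)/(CH)$, and use $\langle g\rangle_\pi\le\Delta(\pi)$ together with Part 2. ∎

### B.3 Validity of the Certificates

Call a snapshot *$\varepsilon$-accurate* if $\Omega(\pi)\le c_*(\Delta(\pi)+\varepsilon)$ for all $\pi$. Here $c_*\le1$ is an absolute constant with $Cc_*\le1/5$ for the constants $C$ of Lemma 7.

At an $\varepsilon$-accurate snapshot,
$$|\hat\rho(\pi)-\rho(\pi)|\le\tfrac14(\Delta(\pi)+\varepsilon).\tag{9}$$
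This implies $|\hat\rho^\star-\rho^\star|\le\varepsilon/4$, and hence
$$\tfrac12(\Delta(\pi)+\varepsilon)\le\hat\Delta(\pi)+\varepsilon\le\tfrac32(\Delta(\pi)+\varepsilon).\tag{10}$$
Part 2 of Lemma 7 then gives $\hat\Delta(\pi)\le2\langle\hat g\rangle_\pi+(\hat\Delta(\pi)+\varepsilon)/2$. Rearranging,
$$\epsilon(\pi)\le8\langle\hat g\rangle_\pi+4\varepsilon.\tag{11}$$

Consider a phase that starts from an $\varepsilon$-accurate snapshot. All its later snapshots are then $\varepsilon$-accurate. Number them $0,\dots,R$, and mark their quantities by superscripts. Let $b^i$ be the bonus at the end of round $i$. The stopping rule of the round, Lemma 7 and (10) give
$$\langle b^i\rangle^{i-1}_\pi\le2(\Delta(\pi)+\varepsilon)\quad\text{for all }\pi.\tag{12}$$

The next lemma shows that, after the first $R-1$ rounds, $\underline P$ accounts for nearly all trajectories of any policy with a small gap.

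**Lemma 8.** In such a phase, for every $\pi$ and every $f\ge0$,
$$\mathbb E_\pi\Big[H\wedge\sum_hf_h(z_h)\Big]\le2\langle f\rangle_\pi^{R-1}+\frac CK(\Delta(\pi)+\varepsilon).$$

*Proof.* Fix the learner's history, and draw an independent trajectory of $\pi$ in the true MDP. Let
$$x_{i,h}=C_0\sqrt{\phi^i_{z_h}/P(s_{h+1}|z_h)}.$$
By (6), we can choose the absolute constant $C_0$ so that $\underline P^i/P\ge1-x_{i,h}$ at the $h$th transition. The numbers $x_{i,h}$ do not increase with $i$.

Call step $h$ *$i$-safe* if $\sum_{h'<h}x_{i,h'}\le1/2$. At such a step, the product of the earlier ratios $\underline P^i/P$ is at least $1/2$. Hence
$$\mathbb E_\pi\sum_{h\ i\text{-safe}}f_h(z_h)\le2\langle f\rangle^i_\pi.\tag{13}$$
It remains to show that all steps are $(R-1)$-safe, except with probability $C(\Delta(\pi)+\varepsilon)/(KH)$.

**Failing rounds.** Whether step $h$ is safe is determined before $s_{h+1}$ is drawn. The conditional mean of $x_{i,h}^2$ is at most $C_0^2S\phi^i_{z_h}$. For $1\le i<R$, (12) and (13) therefore give
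$$\mathbb E_\pi\sum_{h\ (i-1)\text{-safe}}x_{i,h}^2\le\frac{4C_0^2(\Delta(\pi)+\varepsilon)}{Kq^3Hj_i}.$$
Say that round $i$ *fails* if this sum exceeds $1/(4q^2j_i)$. By Markov's inequality, this has probability at most
$$p=\frac{16C_0^2(\Delta(\pi)+\varepsilon)}{KqH}.$$

**Blocks.** For each $i$ we construct a prefix $\{1,\dots,h_i\}$ of the steps, starting with $h_0=0$. The prefix is divided into consecutive, possibly empty blocks. There is one block for each power of two $j$ in the binary expansion of $i$, in decreasing order of $j$. The block for $j$ has at most $j$ steps, and $x_{i,h}$ sums to at most $1/(2q)$ over it. There are at most $q$ blocks, so all steps up to $h_i+1$ are $i$-safe. We stop as soon as $h_i=H$, in which case all steps are $(R-1)$-safe.

The binary expansion of $i-1$ ends with $j_i/2,\dots,2,1$. Merge these blocks (there are none if $j_i=1$) with step $h_{i-1}+1$. The result has at most $j_i$ steps, all of them $(i-1)$-safe. There are two cases.

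- If round $i$ does not fail, Cauchy–Schwarz bounds the sum of $x_{i,h}$ over these steps by $1/(2q)$. They form the block for $j_i$, and $h_i=h_{i-1}+1$.
- If round $i$ fails, discard these steps and use an empty block. Then $h_i\ge h_{i-1}+1-j_i$.

The other blocks remain valid because $x_{i,h}\le x_{i-1,h}$.

If the construction never stops, then $h_{R-1}\le H-1$. This forces $\sum_{i\text{ fails}}j_i\ge R-H\ge R/2$. Since $\sum_{i<R}j_i=qR/2$, Markov's inequality bounds the probability of this event by $qp$. ∎

**Lemma 9.** For $K$ large enough, every phase $\ell$ starts from an $\varepsilon_\ell$-accurate snapshot. All certificates $\epsilon_k$, $\epsilon(\pi_k)$ and $\mathcal I(\pi_k)$ are valid, and $\epsilon(\pi^\circ)\le6\varepsilon$ at all times.

*Proof.* The initial snapshot is $\varepsilon_0$-accurate if $K\ge1/c_*$, because $\Omega\le H$.

Suppose a phase starts $\varepsilon$-accurate, and take $\hat\sigma$ and $\xi$ from snapshot $R-1$. We have $\sigma^2\le4\hat\sigma^2+\xi$ and $\sqrt{\xi\phi}\le\xi/(H\sqrt K)+\sqrt KH\phi$. The widths at the end of the phase therefore satisfy
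$$\omega^R\le\frac{3b^R}{\sqrt K}+\frac\xi{H\sqrt K}.$$
By Lemma 7 and (10), $\langle\xi\rangle^{R-1}_\pi\le CH(\Delta(\pi)+\varepsilon)$. Lemma 8 with $f=\omega^R$, together with (12), now gives
$$\Omega^R(\pi)\le\frac C{\sqrt K}(\Delta(\pi)+\varepsilon)\le c_*\big(\Delta(\pi)+\varepsilon/2\big)$$
for large $K$. This completes the induction.

Inequalities (9) and (10) show that $\epsilon(\pi)$ and $\mathcal I(\pi)$ are valid for every $\pi$.

The first default policy has gap at most $H\le\varepsilon_0$. Each later one is empirically optimal at a snapshot that is accurate for the new $\varepsilon$, so its gap is at most $\varepsilon$ by (10). Applying (10) again gives $\epsilon(\pi^\circ)\le6\varepsilon$ while that policy is in use.

Finally, the copies of $\hat\pi$ make the average of $\langle\hat g\rangle_\pi$ over a list at most $\varepsilon$. By (11), every batch has gap at most $12\varepsilon$. The same holds for $\pi^\circ$ and $\pi^+$, and hence for $\mu_k$. ∎

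### B.4 Bounding the Batch Sizes

The results of this section hold for arbitrary data. Since $\underline P\le\hat P$, Cauchy–Schwarz and (4) show that a selection with score $\kappa$ satisfies
$$\langle\hat g\rangle_\pi+\varepsilon<\langle b\rangle_\pi\le\begin{cases}Kq^3HSj_i\kappa&\text{if }i<R,\\ K\big(\sqrt{3H^2\kappa}+SH^2\kappa\big)&\text{if }i=R.\end{cases}\tag{14}$$

**Lemma 10.** For $\theta\in(0,1]$, the scores that are at least $\theta$ sum, over all phases, to at most
$$\Gamma(\theta)=CSA\ln(e/\delta)\ln^2\big(4SAH\ln(e/\delta)/\theta\big).$$

*Proof.* Define $\bar n$ by $\phi(\bar n)=\theta/(2H)$. Pairs with $\tilde n(z)>\bar n$ contribute at most $\theta/2$ to a score. The other pairs therefore supply at least half of each score that we count.

By (5), $\underline w^\pi(z)\le\tilde n(z)$. So $\underline w^\pi(z)/\tilde n(z)$ is at most twice the increase of $\ln\tilde n(z)$ caused by the selection. While $\tilde n(z)\le\bar n$, the pair $z$ thus contributes at most $2L(\bar n)\ln(2\bar n)$ in total.

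The sum of the scores is consequently at most $4SA\,L(\bar n)\ln(2\bar n)$. The claim follows from $\bar n\le C(H/\theta)\ln(4SAH/(\theta\delta))$. ∎

**Lemma 11.** For $K$ large enough, Algorithm 2 satisfies (2).

*Proof.* In round $R$, inequality (14) and AM–GM give $\langle b\rangle_\pi\le\varepsilon/2+(2K^2H^2/\varepsilon+KSH^2)\kappa$. Using $\langle b\rangle_\pi>\varepsilon=KH2^{-\ell}$, we obtain
$$1<\frac{\langle b\rangle_\pi}\varepsilon\le\begin{cases}q^3Sj_i2^\ell\kappa&\text{if }i<R,\\(4\cdot4^\ell+2SH2^\ell)\kappa&\text{if }i=R.\end{cases}$$
Since $j_i\le2H$, all scores in the phase are at least $\theta=4^{-\ell}/(6q^3SH)$. By Lemma 10, they sum to at most $\Gamma=\Gamma(\theta)\le CSA\iota_\ell^2\ln(e/\delta)$. In particular, every list is finite.

A selection adds at most $2+\langle\hat g\rangle_\pi/\varepsilon\le2\langle b\rangle_\pi/\varepsilon$ entries to its list. Fix one of the $q$ possible values $j$. The $R/(2j)$ rounds $i<R$ with $j_i=j$ have total size at most $2q^3Sj2^\ell\Gamma$. By Cauchy–Schwarz,
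$$\sum_{i<R:\,j_i=j}\sqrt{m_i}\le\sqrt{Rq^3S2^\ell\Gamma}.$$
The last round has $m_R\le(8\cdot4^\ell+4SH2^\ell)\Gamma$. With $R\le4H$ and $q\le C\iota_\ell$, we conclude that
$$\Big(\sum_i\sqrt{m_i}\Big)^2\le Cq^5\Gamma\,(4^\ell+SH2^\ell)\le\frac{CT_\ell}{K\iota_\ell}.$$
Since $\ln(eT_\ell)\le\ln K+C\iota_\ell$, inequality (2) holds for large $K$. ∎

### B.5 Proof of Theorem 3

By Lemma 11, Proposition 2 applies. Its event and that of Lemma 5 hold together with probability at least $1-\delta$. Proposition 2 gives Part 1 and the validity of the distribution and return certificates of $\mu_k$. Lemma 9 gives the validity of the others.

**Part 2.** Since $T_{\ell+1}\ge2T_\ell$, phase $\ell$ runs in the first epoch with $2^t\ge T_\ell$. That epoch ends by episode $72T_\ell$. If $12\varepsilon_\ell>\epsilon$, then $2^\ell<12KH/\epsilon$, and so $72T_\ell\le N(\epsilon)$. Together with Part 1, this proves the claim.

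**Part 3.** The episodes with $12\varepsilon>\epsilon$ were counted in Part 2. In any other episode, $\epsilon(\pi^\circ)\le6\varepsilon$ and $\epsilon(\hat\pi)=2\varepsilon$ are below $\epsilon$. So $\epsilon(\pi_k)>\epsilon$ requires $\pi_k$ to be a selected entry of a list.

By (11) and (14), this entry had $\langle b\rangle_{\pi_k}>\epsilon/8$ when it was selected. By (14) again, its score is at least
$$\theta=\frac1{CK^2}\Big(\frac{\epsilon^2}{H^2}\wedge\frac\epsilon{q^3SH^2}\Big).$$
Choose $u$ with $\theta/2<2^{-u}\le\theta$. Lemma 10 gives $N_u\le2^u\Gamma(2^{-u})$. By Lemma 5(b), such entries are drawn at most
$$2N_u+\ln\frac{2^{u+4}}\delta=\tilde O\Big(\frac{SA}\theta\ln\frac e\delta\Big)$$
times, which is of the order of $N(\epsilon)$. ∎

## C Proof of Theorem 4

All instances have an absorbing state $+$ with reward 1 and an absorbing state $-$. All other rewards are 0, and unused states are unreachable. An *exit* is a pair that leads to $+$ or $-$ with probability $1/2$ each. Exits can be reached only at steps $h\le H/2$.

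For a set $\mathcal Z$ of exits in an instance $M$, let $M'$ be the instance in which they lead to $+$ with probability $1/2+\eta$. If a mixture leaves through $\mathcal Z$ with probability $p$, its return in $M'$ exceeds its return in $M$ by at least $p\eta H/2$.

**Lemma 12.** Let $n\ge1$ and $\eta=1/(4\sqrt n)$. When the algorithm runs in $M$, with probability at least $1-2\sqrt\delta$, all certificates issued after at most $n$ uses of $\mathcal Z$ are valid for $M'$. A return certificate that is valid for both instances satisfies
$$|\mathcal I_k|\ge\frac{Hp_k}{8\sqrt n},\tag{15}$$
where $p_k$ is the probability that $\mu_k$ leaves through $\mathcal Z$.

*Proof.* Let $E$ be the event that one of these certificates is invalid for $M'$. It depends only on the first $n$ outcomes at $\mathcal Z$ and on randomness that has the same law in both instances. Under $M'$, the likelihood ratio of those outcomes has second moment $(1-4\eta^2)^{-n}\le4/3$. By Cauchy–Schwarz,
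$$\mathbb P_M(E)\le\sqrt{\tfrac43\mathbb P_{M'}(E)}\le2\sqrt\delta.$$
Inequality (15) follows from the difference of the two returns. ∎

**Part 1.** Let all actions at $s_1$ be exits, let $\mathcal Z$ contain all of them, and take $\eta=4\epsilon/H\le1/4$. The returns in $M$ and $M'$ differ by at least $2\epsilon$. With probability at least $1-\delta$, one of the first $N+1$ certificates is valid and has length at most $\epsilon$. This gives a test between $M$ and $M'$ from $N$ outcomes, with both error probabilities at most $\delta$. One outcome has KL divergence at most $4\eta^2$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-4N\eta^2}$, which is the claim.

**Part 2.** Let $M$ be a complete binary tree of depth $\lfloor\log_2S\rfloor-2$ with deterministic transitions. Surplus actions at internal nodes duplicate the others, and every action at a leaf is an exit. There are at least $SA/8$ exits, and each deterministic policy uses exactly one.

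Put $n=\lfloor H^2/(100\epsilon^2)\rfloor\ge2$, and apply Lemma 12 to a single exit. With probability at least $1-\delta-2\sqrt\delta\ge0.9$, the event of the lemma holds, all certificates are valid for $M$, and $\epsilon_k\to0$.

On this event, the exit is used more than $n$ times. Otherwise all certificates would be valid for $M'$, although all late policies avoid the exit and have gap at least $\eta H/2$ there. By (15), each of its first $n$ uses has $|\mathcal I_k|\ge H/(8\sqrt n)>\epsilon$.

By Markov's inequality, with probability at least $1/2$ this happens for at least half of the exits. That gives at least $SAn/16$ certificates longer than $\epsilon$.

**Part 3.** Take a chain of $D=\lfloor(S\wedge H)/4\rfloor$ states. At each state one *secret* action, drawn uniformly and independently, leads to the next state, or to $+$ from the last state. The other actions at state $i$ form a set $\mathcal Z_i$ of exits. Probabilities below include the choice of the secrets.

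Passing the chain yields at least $3H/4$, and an exit yields at most $H/2$ in expectation. A mixture with gap at most $H/8$ therefore passes with probability at least $1/2$. The probability that five such episodes occur and the first five all fail is at most $1/32$. Outside this event and the algorithm's failure event, the chain is passed within $N+5$ episodes.

Let $n=\lfloor A/2\rfloor\ge2$. For an episode $k$, let $i$ be the deepest chain state seen before it. Call the episode *charged* if it leaves through $\mathcal Z_i$ and $\mu_k$ does so with probability at most $8\sqrt{nB/k}$. The expected number of charged episodes among the first $N+5$ is at most
$$\sum_{k\le N+5}8\sqrt{nB/k}\le16\sqrt{nB(N+5)}.$$

Now fix a state $i$. Its secret is played during the first $n$ visits with probability at most $n/A\le1/2$. So with probability at least $\frac12-\frac1{32}-\delta-2\sqrt\delta\ge0.4$, all of the following hold:

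- the chain is passed within $N+5$ episodes;
- the first $n$ visits to $i$ leave through $\mathcal Z_i$;
- the algorithm's guarantees and the event of Lemma 12 for $\mathcal Z_i$ hold.

Before each of the visits $2,\dots,n$, the deepest state seen is then $i$. By (15) and $|\mathcal I_k|\le H\sqrt{B/k}$, these $n-1$ episodes are charged. Summing over $i$ gives
$$0.4\,D(n-1)\le16\sqrt{nB(N+5)}.$$
Hence $N+5\ge D^2n/(6400B)$, which proves the claim. ∎
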